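# Almost No Reversed Trajectory Approaches the Transient Stability Boundary of a Fully Damped Swing Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory reversing enlarges an estimate of the stability region by moving a level set backward along the flow. For a level set inside the region, it is known that every point of the stability boundary is approached in this way. We ask the converse question: do the points of the level set approach the boundary? They do when the region is bounded. We prove that almost none of them does in the classical multimachine model, lossless or lossy, if every machine has positive inertia and damping. In a suitable norm, the distance from almost every reversed trajectory in the region to the boundary converges to a positive limit, which we identify. The reason is that, off a closed null set, the system has a volume-preserving asymptotic conjugacy to the system with all lines removed. In particular, expanded estimates of finite volume have a limit shape. The answer changes if exactly one machine, not tied to an infinite bus, is undamped: the distance then decays like $1/t$ almost everywhere. For fully damped systems, we also determine the resynchronization probability at infinitely large speed disturbances and construct unbounded inner estimates that nearly attain it.

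## I. INTRODUCTION

Whether a power system survives a fault depends on the position of the post-fault state relative to the stability boundary. Direct methods replace this unknown boundary by a level set of a Lyapunov or energy function, and pay for their speed with conservativeness.

A long-standing remedy is to move the level set backward in time. Genesio et al. [1] did so by integrating individual trajectories. Chiang and Thorp [2] transformed the function instead, and Măruşter [3] studied the asymptotics of such schemes. Yang, Liu, Wei and Wang [4] showed that the expansion of a level set inside the stability region comes arbitrarily close to each point of the stability boundary. They also identified a part of the boundary that is approached from a level set through any unstable equilibrium on it. Reversed trajectories have since been applied to converter systems [5].

The convergence theorems of [4] fix a point on the *exact* boundary. A user of the method, however, picks points on the *level set* and follows them. The two viewpoints agree if the stability region is bounded. But stability regions of swing models are unbounded [6], [7], and three issues arise. First, it is unclear whether a reversed trajectory ever comes close to the boundary. Second, the volume of an expanded estimate grows exponentially, so convergence in bounded windows describes a vanishing fraction of it. Third, unboundedness does not tell whether the region stays thick at high speeds or thins into filaments as the machines slip more and more poles. For a single machine one can consult the phase portrait. To our knowledge, these issues have not been addressed for multimachine systems.

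Our contributions are twofold.

1. For fully damped swing models with any network, loading and transfer conductances, we prove that almost every reversed trajectory in the stability region keeps a positive limiting distance from the boundary. We also find the limit shape of the expansion. No energy function, hyperbolicity or transversality is assumed. We then show that removing the damping of one machine that is not tied to an infinite bus reverses the conclusion.
2. For the same fully damped models, we prove that the resynchronization probability converges as the speed disturbance is scaled to infinity. We continue a finite expansion in closed form to an unbounded inner estimate that captures this probability up to an arbitrarily small error.

The method adapts the wave operators of classical scattering theory, where Liouville's theorem is also used to discard exceptional orbits [8], [9]. In that theory the interaction decays with distance. Here it does not decay, and is weak only because it oscillates. The resynchronization probability is the basin stability of Menck et al. [10], which has been computed numerically for small swing networks [11]. The share of large balls occupied by a basin was proposed as a classification tool in [12]. For one weakly damped pendulum, the limit corresponds to the classical capture probability [13].

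Section II sets up the model. Section III states the main results, Section IV applies them, and Section V works out three examples. Section VI concludes. The proofs are collected in the Appendix.

## II. NOTATION AND PRELIMINARY

The classical model of $m$ machines is

$$M_i\ddot\delta_i+D_i\dot\delta_i=P_i-\sum_{j\ne i}\big(B_{ij}\sin(\delta_i-\delta_j)+G_{ij}\cos(\delta_i-\delta_j)\big),\tag{1}$$

where $M_i>0$ and the constant voltages are absorbed into the coefficients. The sum may include an infinite bus $\delta_0=0$. If it does, put $\theta=\delta$. Otherwise put $\theta_i=\delta_i-\delta_m$ for $i<m$. With $y=\dot\delta$ and $\Gamma=\operatorname{diag}(D_i/M_i)$, system (1) is a special case of

$$\dot\theta=Hy,\qquad \dot y=-\Gamma y+a+g(\theta),\qquad g(\theta)=\sum_{k\in\mathcal K}g_ke^{\mathrm ik^T\theta}.\tag{2}$$

Here $\theta\in\mathbb R^n$, $y\in\mathbb R^m$, the matrix $H$ has rank $n$, the function $g$ is real, and $\mathcal K\subset\mathbb Z^n\setminus\{0\}$ is finite and nonempty. In (1), each $k$ belongs to a line, and $k^THy$ is the slip across that line.

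Let $f$ be the vector field of (2) and $\phi_t$ its flow. Let $\psi_t$ be the *free flow*, obtained by deleting $g$. Both flows are complete and commute with translations of $\theta$ by $2\pi\mathbb Z^n$. Both multiply volume by $e^{-t\operatorname{tr}\Gamma}$.

**Assumption 1.** The matrix $-\Gamma$ is Hurwitz.

For (1), this says that all $D_i>0$. The form (2) also admits linear turbine and governor states, provided the machines are stable in isolation. Assumption 1 is in force except in Theorem 6 and Lemma A.1, and where an example says otherwise.

Choose $\gamma>0$ and an inner-product norm on $\mathbb R^m$ with $\|e^{-\Gamma t}\|\le e^{-\gamma t}$ for $t\ge0$. For (1), take the Euclidean norm and $\gamma=\min_i D_i/M_i$. We use the volume-preserving coordinates

$$w=y-\Gamma^{-1}a,\qquad \xi=\theta+H\Gamma^{-1}w,$$

and measure distances in the norm $(|\xi|^2+|w|^2)^{1/2}$. With $\bar\omega=H\Gamma^{-1}a$, we have

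$$\psi_t(\xi,w)=(\xi+t\bar\omega,\;e^{-\Gamma t}w).\tag{3}$$

Thus $\psi_t$ is affine, and it is 1-Lipschitz for $t\ge0$.

The speeds for which some line never slips under $\dot u=\Gamma u$ form the set

$$U=\bigcup_{k\in\mathcal K}U_k,\qquad U_k=\{u\in\mathbb R^m\mid k^THe^{\Gamma s}u=0\ \text{for all } s\}.$$

Each $U_k$ is a proper $\Gamma$-invariant subspace. For example, if machines $i$ and $j$ have equal damping ratios, their line gives $U_k=\{u_i=u_j\}$. The function $N(u):=d(u,U)$ is 1-Lipschitz, and invariance gives

$$N(e^{\Gamma s}u)\ge e^{\gamma s}N(u),\qquad s\ge0.\tag{4}$$

Let $b=\sup|g|/\gamma$. Since $\dot w=-\Gamma w+g(\theta)$, we have

$$v_t(x):=e^{-\Gamma t}w(\phi_{-t}x)=w(x)-\int_0^te^{-\Gamma s}g(\theta(\phi_{-s}x))\,ds.$$

Hence $v_t$ converges uniformly to a continuous function $v$, periodic in $\theta$, which we call the *asymptotic speed*. It satisfies $v\circ\phi_t=e^{-\Gamma t}v$. For $t\ge0$,

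$$|v_t-w|\le b,\qquad |v_t-v|\le be^{-\gamma t},\tag{5}$$

$$|w(\phi_tx)-e^{-\Gamma t}w(x)|\le b,\qquad |w(\phi_{-t}x)-e^{\Gamma t}v(x)|\le b.\tag{6}$$

In particular, $v(x)=0$ exactly when the speeds stay bounded in the past.

Let $x_s$ be an asymptotically stable equilibrium and $A$ its stability region. The set $A$ is open and invariant. It is disjoint from its nontrivial translates by $2\pi\mathbb Z^n$, and its compact subsets are attracted uniformly to $x_s$.

Given a $C^1$ function $V$ and $l>V(x_s)$, let $S_l$ be the component of $\{V<l\}$ containing $x_s$. The *flux measure* on the regular part of $\partial S_l$ is $|f\cdot\nu|\,d\sigma$, where $\nu$ and $d\sigma$ are the Euclidean normal and area element in $(\theta,y)$. For the usual energy function of a lossless system with an infinite bus, $\dot V$ vanishes only where $y=0$, so flux and area have the same null sets.

**Theorem 1** [4, Theorem 4] (*Approach to each boundary point*): If $V$ is a Lyapunov or energy function and $\overline{S_l}\subset A$, then $d(x,\phi_{-t}(\partial S_l))\to0$ for every $x\in\partial A$.

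For any system with bounded $A$, the converse holds uniformly. Indeed, $\{x\in A\mid d(x,\partial A)\ge\varepsilon\}$ is then compact. It therefore lies in $\phi_{-t}(S_l)$ for large $t$ and misses $\phi_{-t}(\partial S_l)$.

Below, $c$ and $C$ denote positive constants that may change from line to line.

## III. MAIN THEORETICAL RESULTS

We first describe the reversed flow as a whole. We then follow single points of a level set, and finally examine the role of damping.

### A. Global Properties

For $u\in\mathbb R^m$ and $t\ge0$, consider the convex set

$$\Pi_t(u)=\{(\xi,w)\mid |w-e^{\Gamma t}u|\le b+1\}.$$

By (6), the set $\Pi_t(v(x))$ contains the unit ball around $\phi_{-t}x$.

**Lemma 2** (*Decoupling over an arbitrary horizon*): Let Assumption 1 hold and put $\alpha=1/(6m)$. There is $C_0>0$ such that, with

$$E(r):=C_0\sum_{j\ge0}(1+re^{\gamma j})^{-\alpha},$$

the following statements hold for all $u\notin U$ and all $t\ge0$:

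1. $|\phi_tx-\psi_tx|\le E(N(u))$ for all $x\in\Pi_t(u)$;
2. $\phi_t$ is Lipschitz on $\Pi_t(u)$ with constant $e^{E(N(u))}$.

Neither bound depends on $t$, although the number of pole slips grows exponentially with $t$. The function $E$ is continuous and decreasing on $(0,\infty)$, and

$$E(r)\le Cr^{-\alpha},\qquad E(r)\le C+\frac{C_0}{\gamma}\log\frac1r\quad(r\le1).\tag{7}$$

To compare the two flows, define

$$W_t=\psi_t\circ\phi_{-t},\qquad \mathcal R=\{x\mid v(x)\notin U\},\qquad \mathcal R_0=\mathbb R^n\times(\mathbb R^m\setminus U).$$

**Theorem 3** (*Conjugacy and limit shape*): Under Assumption 1, the following statements hold:

1. $\mathcal R$ is open and invariant, and its complement has zero volume.
2. As $t\to+\infty$, $W_t$ converges locally uniformly on $\mathcal R$ to a volume-preserving homeomorphism $W=(\eta,v):\mathcal R\to\mathcal R_0$. Moreover, $W_t^{-1}\to W^{-1}$ locally uniformly on $\mathcal R_0$.
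3. $W\circ\phi_t=\psi_t\circ W$, and for $x\in\mathcal R$ and $t\ge0$,
$$|\phi_{-t}x-\psi_{-t}Wx|\le E\big(e^{\gamma t}N(v(x))\big).\tag{8}$$
4. If $S$ is a nonempty open set of finite volume and $S^\infty:=W(S\cap\mathcal R)$, then
$$\lim_{t\to+\infty}\frac{\operatorname{vol}\big(\phi_{-t}(S)\,\triangle\,\psi_{-t}(S^\infty)\big)}{\operatorname{vol}\phi_{-t}(S)}=0.$$

Up to a vanishing fraction of its volume, the expanded estimate is therefore an explicit affine image of one fixed set. This affine map stretches the speeds and only translates $\xi$. The next subsection shows that the gap left in the $\xi$-directions is consequently never filled.

### B. Pointwise Properties

For $u\notin U$, define the open set

$$\Sigma_u=\{\eta\in\mathbb R^n\mid W^{-1}(\eta,u)\in A\}.$$

We regard it as the cross-section of the stability region at infinite speed in the direction $u$.

**Theorem 4** (*Limiting distance to the stability boundary*): Under Assumption 1, the following statements hold:

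1. For every $x\in A\cap\mathcal R$, and hence for almost every $x\in A$,
$$\lim_{t\to+\infty}d(\phi_{-t}x,\partial A)=\rho(x):=d\big(\eta(x),\,\mathbb R^n\setminus\Sigma_{v(x)}\big),\qquad 0<\rho(x)\le\pi.\tag{9}$$
2. For the same $x$ and all $t\ge0$,
$$d(\phi_{-t}x,\partial A)\ge\min\big\{1,\;e^{-E(N(v(x)))}\,d(x,\partial A)\big\}.$$
3. For every compact $X\subset A$ there is $C$ such that, for all $\varepsilon>0$,
$$\operatorname{vol}\Big\{x\in X\ \Big|\ \inf_{t\ge0}d(\phi_{-t}x,\partial A)<\varepsilon\Big\}\le C\varepsilon^{\gamma/C_0}.$$

The exact limit in (9) refers to the norm of Section II. That the distance stays bounded away from zero is true in every norm. No regularity of $\partial A$ is required.

**Corollary 5** (*Error floor of expanded level sets*): Under Assumption 1, the following statements hold for every $V$ and $l$ as in Section II:

1. For flux-almost every $x\in\partial S_l\cap A$, the distance $d(\phi_{-t}x,\partial A)$ has a positive limit.
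2. If $S_l\cap A$ is bounded, then
$$\liminf_{t\to+\infty}\ \sup_{x\in\partial S_l\cap A}d(\phi_{-t}x,\partial A)\ \ge\ \rho^*:=\sup_{A\cap\mathcal R}\rho\ >0.$$

The corollary does not require $S_l\subset A$, so it also covers the local estimates treated in [4]. The floor $\rho^*$ depends only on the system and the equilibrium. A better Lyapunov function or a better level value cannot lower it.

There is no conflict with Theorem 1. If $\phi_{-t}x$ lies in a fixed bounded window, then (6) forces $|v(x)|\le Ce^{-\gamma t}$. The approach in Theorem 1 is thus carried out by ever smaller neighborhoods of the null set $\{v=0\}$.

### C. The Role of Damping

One might expect unboundedness of $A$ to be the whole explanation. The next theorem shows that a single damping coefficient can decide the answer.

**Theorem 6** (*One undamped machine*): Consider (1) with $m\ge2$, $D_1=0$ and $D_i>0$ for $i\ge2$. Suppose that no line joins machine 1 to an infinite bus. Let $A$ be the stability region of an asymptotically stable equilibrium, and use the Euclidean distance in $(\theta,y)$. Then for almost every $x\in A$ there is $c(x)>0$ such that

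$$\frac{c(x)}t\le d(\phi_{-t}x,\partial A)\le\frac{2\pi}t\qquad\text{for all large } t.$$

## IV. APPLICATIONS TO THE EXPANSION

### A. Resynchronization Probability

Let $\mu$ be a probability density on $\mathbb R^m$. Draw $\theta$ uniformly modulo $2\pi$, draw $u$ independently from $\mu$, and set $w=e^{\Gamma t}u$. For measurable $X\subset A$, the probability that this state lies in $X$ modulo $2\pi$ is

$$p_t(X)=(2\pi)^{-n}e^{-t\operatorname{tr}\Gamma}\int_X\mu(e^{-\Gamma t}w(x))\,dx.\tag{10}$$

Thus $p_t(A)$ is the probability of resynchronizing at $x_s$, with pole slips allowed.

**Theorem 7** (*Resynchronization from infinite speed*): Under Assumption 1,

$$p_\infty:=\lim_{t\to+\infty}p_t(A)=(2\pi)^{-n}\int_A\mu(v(x))\,dx=(2\pi)^{-n}\int\mu(u)\operatorname{vol}(\Sigma_u)\,du.\tag{11}$$

The limit is positive if $\mu>0$ almost everywhere near the origin.

Suppose further that $\Gamma=\gamma I$. Let $p(R)$ be the resynchronization probability for $w$ uniform in the Euclidean ball of radius $R$, and let $\kappa_m$ be the volume of the unit ball. Then the following statements hold:

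1. If $S\subset A\cap\{|w|\le r\}$ is measurable, then for all $R\ge r+b$,
$$p(R)\ge\frac{\operatorname{vol}(S)}{(2\pi)^n\kappa_m(r+b)^m}.$$
2. If $\partial S_l\subset A$ is a regular level surface met exactly once by each nonconstant trajectory in $A$, then
$$\lim_{R\to\infty}p(R)=\frac1{(2\pi)^n\kappa_m m\gamma}\int_{\partial S_l}\frac{|f\cdot\nu|}{|v|^m}\,d\sigma.$$

The last formula is exact at every damping level. It involves only reversed trajectories from the initial level set, and no knowledge of $\partial A$.

### B. Continuing the Expansion in Closed Form

A finite expansion of a bounded set is bounded, so its probability (10) tends to zero. Lemma 2 lets us continue it to infinite speed without further integration.

**Algorithm 1** (*Continuation by the free flow*)

*Input:* an open set $S$ with $x_s\in S\subset A$, and a horizon $T$.

1. Expand $S$ to $\phi_{-T}(S)$.
2. Let $Q_T$ consist of the points $(\xi,w)$ with $w\notin U$ whose closed ball of radius $E(N(w))$ lies in $\phi_{-T}(S)$.
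3. Return $\hat A_T=\bigcup_{t\ge0}\psi_{-t}(Q_T)$, with $\psi$ given by (3).

**Theorem 8** (*Validity and asymptotic exactness*): Under Assumption 1, $\hat A_T\subset A$ for every $T$, and for every density $\mu$,

$$\lim_{T\to+\infty}\ \liminf_{t\to+\infty}\ p_t(\hat A_T)=p_\infty.$$

We have not optimized the constants in $E$, and we make no claim about the computational cost of Algorithm 1.

## V. CASE STUDIES

### A. A Single Machine

Consider $\ddot\theta=-\gamma\dot\theta-\sin\theta$ with $\gamma>0$, so that $U=\{0\}$ and $\bar\omega=0$. Every trajectory converges to an equilibrium. Hence the complement of the translates of $A$ consists of the saddles and their stable branches.

On such a branch, the energy $y^2/2-\cos\theta$ exceeds 1, so $y$ keeps its sign. Modulo $2\pi$ there is one branch of each sign. In reversed time the energy increases, so $|y|$ stays away from zero and the energy tends to infinity. By (6), $v$ is nonzero on the branch and has the sign of $y$. Therefore $W$ maps each branch onto a half-line $\{\eta=\text{const},\ \pm u>0\}$.

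For each $u\ne0$, the disjoint open sets $\Sigma_u+2\pi j$ thus cover the real line minus one coset of $2\pi\mathbb Z$. By connectedness, $\Sigma_u$ is an interval of length $2\pi$. It follows that $\rho$ takes every value in $(0,\pi]$ and that $\rho^*=\pi$ at every damping level. The bounds in (9) are therefore sharp.

### B. Removing Damping

Consider the chain

$$\ddot\delta_1+D_1\dot\delta_1=-\sin(\delta_1-\delta_2),\qquad \ddot\delta_2+\dot\delta_2=\sin(\delta_1-\delta_2)-\sin\delta_2.$$

By LaSalle's principle, the origin is asymptotically stable for every $D_1\ge0$, because $\dot\delta_2\equiv0$ forces $\delta_1$ to be constant. For any $D_1>0$, however small, almost every reversed trajectory in $A$ stays away from $\partial A$. For $D_1=0$, almost every one approaches $\partial A$ at the rate $1/t$.

### C. Removing Inertia

Add to the single machine an independent inertia-free unit $\dot\vartheta=-\sin\vartheta$. The stability region becomes $A\times(-\pi,\pi)$, which is still unbounded. Every reversed trajectory in it with $\vartheta\ne0$ approaches the boundary, since $\vartheta\to\pm\pi$. Hence Theorem 4 does not extend to all networks with inertia-free buses.

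## VI. CONCLUDING REMARKS

In a fully damped swing model, an inner level set comes close to every point of the stability boundary under expansion, while almost none of its own points approaches that boundary. The expansion settles into a limit shape, and the limiting distances are read off from the cross-sections of the region at infinite speed. A point obtained by long reverse integration is therefore a stable state, but in general it should not be treated as a sample of the boundary.

The results concern the exact flow of models with constant voltages and linear damping. They describe the mathematical stability region, including speeds at which these models cease to be physically accurate. We have not classified the trajectories in the exceptional null set. Nor have we treated fixed-step Runge–Kutta expansions, which eventually undersample the oscillations behind Lemma 2.

## REFERENCES

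[1] R. Genesio, M. Tartaglia, and A. Vicino, "On the estimation of asymptotic stability regions: State of the art and new proposals," *IEEE Trans. Autom. Control*, vol. 30, pp. 747–755, 1985.

[2] H.-D. Chiang and J. S. Thorp, "Stability regions of nonlinear dynamical systems: A constructive methodology," *IEEE Trans. Autom. Control*, vol. 34, pp. 1229–1241, 1989.

[3] Ş. Măruşter, "On the expansion schemes in trajectory reversing method," *Rev. Anal. Numér. Théor. Approx.*, vol. 31, pp. 89–102, 2002.

[4] P. Yang, F. Liu, W. Wei, and Z. Wang, "Approaching the transient stability boundary of a power system: Theory and applications," arXiv:2109.12514, 2021.

[5] M. K. Bakhshizadeh, S. Ghosh, G. Yang, and Ł. Kocewiak, "Transient stability analysis of grid-connected converters based on reverse-time trajectory," arXiv:2306.06898, 2023.

[6] H.-D. Chiang, F. F. Wu, and P. P. Varaiya, "Foundations of direct methods for power system transient stability analysis," *IEEE Trans. Circuits Syst.*, vol. 34, pp. 160–173, 1987.

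[7] H.-D. Chiang, M. W. Hirsch, and F. F. Wu, "Stability regions of nonlinear autonomous dynamical systems," *IEEE Trans. Autom. Control*, vol. 33, pp. 16–27, 1988.

[8] W. Hunziker, "The S-matrix in classical mechanics," *Commun. Math. Phys.*, vol. 8, pp. 282–299, 1968.

[9] B. Simon, "Wave operators for classical particle scattering," *Commun. Math. Phys.*, vol. 23, pp. 37–48, 1971.

[10] P. J. Menck, J. Heitzig, N. Marwan, and J. Kurths, "How basin stability complements the linear-stability paradigm," *Nature Physics*, vol. 9, pp. 89–92, 2013.

[11] P. Ji and J. Kurths, "Basin stability of the Kuramoto-like model in small networks," *Eur. Phys. J. Special Topics*, vol. 223, pp. 2483–2491, 2014.

[12] J. C. Sprott and A. Xiong, "Classifying and quantifying basins of attraction," *Chaos*, vol. 25, 083101, 2015.

[13] P. Goldreich and S. Peale, "Spin-orbit coupling in the solar system," *Astron. J.*, vol. 71, pp. 425–438, 1966.

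[14] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, pp. 981–1015, 1999.

## APPENDIX: PROOFS

We use the classical sublevel estimate (see [14, Section 2]). If $q$ is a smooth real function, $j\ge1$, and $|q^{(j)}|\ge\lambda>0$ on an interval $I$, then

$$\operatorname{meas}\{s\in I\mid |q(s)|\le\varepsilon\}\le C_j(\varepsilon/\lambda)^{1/j}.\tag{A.1}$$

The following averaging lemma, of van der Corput type, underlies Lemma 2 and Theorem 6. It allows the slip of a line to pass through zero.

**Lemma A.1** (*One step*): Consider (2) with an arbitrary matrix $\Gamma$ and any fixed norms, and put $\alpha=1/(6m)$. There is $C$ such that, for all $x=(\theta,y)$ and $0\le h\le1$,

$$|\phi_hx-\psi_hx|+\|D\phi_h(x)-D\psi_h\|\le C(1+N(y))^{-\alpha}.$$

*Proof.* *Step 1: an oscillatory integral.* Fix $k\in\mathcal K$. For $s\in[0,1]$, put

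$$\varphi(s)=k^T\theta(\phi_sx),\qquad q(s)=k^THe^{-\Gamma s}y,\qquad R=d(y,U_k)\ge N(y).$$

We claim that

$$\Big|\int_0^he^{\mathrm i\varphi(s)}ds\Big|\le C(1+R)^{-\alpha}.\tag{A.2}$$

It suffices to consider large $R$. Since $a+g$ is bounded, $y(\phi_sx)=e^{-\Gamma s}y+O(1)$. Hence $\varphi'=q+O(1)$ and $\varphi''=q'+O(1)$, uniformly in $x$.

The function $q$ depends only on $y$ modulo $U_k$. By the Cayley–Hamilton theorem, $\max_{0\le j<m}|q^{(j)}(s)|$ is a norm on $\mathbb R^m/U_k$ for each $s$. By compactness,

$$\max_{0\le j<m}|q^{(j)}(s)|\ge cR,\qquad \max_{0\le j\le m}|q^{(j)}(s)|\le CR\qquad(0\le s\le1).$$

So $[0,1]$ splits into a bounded number of intervals, on each of which $|q^{(j)}|\ge cR/2$ for some fixed $j<m$. Let $Z=\{s\mid |q(s)|\le R^{5/6}\}$. Intervals with $j=0$ miss $Z$ for large $R$. On the others, (A.1) applies. Thus $\operatorname{meas}Z\le CR^{-\alpha}$.

Put $\tau=R^{2/3}$ and write

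$$\int_0^he^{\mathrm i\varphi}ds=\int_0^h(e^{\mathrm i\varphi})'\,\frac{-\mathrm i\varphi'}{\varphi'^2+\tau^2}\,ds+\int_0^he^{\mathrm i\varphi}\frac{\tau^2}{\varphi'^2+\tau^2}\,ds.$$

The function $p\mapsto p/(p^2+\tau^2)$ is bounded by $1/(2\tau)$, and its derivative is bounded by $1/\tau^2$. Integration by parts therefore bounds the first integral by $1/\tau+CR/\tau^2\le CR^{-1/3}$. Outside $Z$ we have $|\varphi'|\ge R^{5/6}/2$, so the second integral is at most $\operatorname{meas}Z+4R^{-1/3}$ in modulus. This proves (A.2).

*Step 2: the flow and its derivative.* Write $f(x)=Jx+f_0+F(x)$, where $J$ and $f_0$ are constant and $F=(0,g(\theta))$. By (A.2), the primitives

$$F_0(s)=\int_0^sF(\phi_rx)\,dr,\qquad F_1(s)=\int_0^sDF(\phi_rx)\,dr$$

are bounded by $C(1+N(y))^{-\alpha}$ on $[0,1]$. With $X(s)=D\phi_s(x)$, variation of constants gives

$$\phi_hx-\psi_hx=\int_0^he^{J(h-s)}F_0'(s)\,ds,\qquad X(h)-D\psi_h=\int_0^he^{J(h-s)}F_1'(s)X(s)\,ds.$$

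Since $Df$ is bounded, $X$ and $X'$ are bounded on $[0,1]$, uniformly in $x$. One integration by parts in each formula finishes the proof. ∎

### A. Proof of Lemma 2

Let $x\in\Pi_t(u)$, and put $z(s)=\phi_{t-s}x$ for $0\le s\le t$. By (6), $|w(z(s))-e^{\Gamma s}u|\le2b+1$. Since $y-w$ is constant and $N$ is 1-Lipschitz, (4) gives

$$1+N(y(z(s)))\ge c\,\big(1+e^{\gamma s}N(u)\big).$$

Split the trajectory into steps of length at most one, starting at $s=t,\,t-1,\dots,\,t-\lfloor t\rfloor$. For a suitable $C_0$, Lemma A.1 bounds the error of the step starting at $s$, both in value and in derivative, by

$$\varepsilon_j=C_0\big(1+e^{\gamma j}N(u)\big)^{-\alpha},\qquad j=\lfloor s\rfloor.$$

Each $j$ occurs at most once. The free steps are 1-Lipschitz, so the errors in value add up to at most $E(N(u))$. This proves 1).

By the chain rule, $\|D\phi_t(x)\|\le\prod_j(1+\varepsilon_j)\le e^{E(N(u))}$. As $\Pi_t(u)$ is convex, 2) follows.

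The first bound in (7) is a geometric series. For the second, bound the terms with $re^{\gamma j}\le1$ by one and sum the rest geometrically. ∎

### B. Proof of Theorem 3

⇒ 1). Openness and invariance follow from the continuity of $v$ and from $v\circ\phi_t=e^{-\Gamma t}v$.

The map $W_t$ induces a volume-preserving diffeomorphism of the cylinder $\mathcal C=(\mathbb R/2\pi\mathbb Z)^n\times\mathbb R^m$, and its second component is $v_t$. Hence, for continuous compactly supported $F$,

$$\int_{\mathcal C}F(v_t(x))\,dx=(2\pi)^n\int F(u)\,du=\int_{\mathcal C}F(v(x))\,dx.\tag{A.3}$$

The second equality follows by letting $t\to\infty$: by (5), the integrands converge uniformly and have a common compact support. So $v_t$ and $v$ push volume forward to $(2\pi)^n$ times Lebesgue measure, and (A.3) holds for every integrable $F$. Since $U$ is null, so is $v^{-1}(U)$.

⇒ 2) and 3). Put $\Omega_t=W_t^{-1}=\phi_t\circ\psi_{-t}$. For $u\notin U$, put

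$$e_s(u)=E(e^{\gamma s}N(u)),\qquad \Lambda(u)=e^{E(N(u))}.$$

Then $\Lambda$ is locally bounded, and $e_s\to0$ locally uniformly as $s\to\infty$. In what follows, $s,t\ge0$.

*Step 1: convergence of $W_t$.* Let $x\in\mathcal R$ and $u=v(x)$. By (6), $\phi_{-s-t}x\in\Pi_t(e^{\Gamma s}u)$. Lemma 2 and (4) give

$$|\phi_{-s}x-\psi_{-s}W_{s+t}x|\le e_s(u).\tag{A.4}$$

Applying $\psi_s$ yields $|W_sx-W_{s+t}x|\le e_s(u)$. Thus $W_t$ converges locally uniformly to a continuous map $W$ with second component $v$. Letting $t\to\infty$ in (A.4) proves (8). The identity $W_t\circ\phi_r=\psi_r\circ W_{t-r}$ gives the conjugacy.

*Step 2: convergence of $\Omega_t$.* Let $z=(\eta,u)\in\mathcal R_0$. Since $\psi_{-s-t}z\in\Pi_t(e^{\Gamma s}u)$, Lemma 2 gives

$$|\phi_{-s}\Omega_{s+t}z-\psi_{-s}z|\le e_s(u).\tag{A.5}$$

By (6), both points in (A.5) lie in $\Pi_s(u)$. Applying $\phi_s$ yields $|\Omega_{s+t}z-\Omega_sz|\le\Lambda(u)e_s(u)$. Thus $\Omega_t$ converges locally uniformly to a continuous map $\Omega$.

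*Step 3: the limits are mutually inverse.* Let $t\to\infty$ in (A.5) and apply $\psi_s$. This gives $W_s\Omega z\to z$. Hence $v(\Omega z)=u$, so $\Omega z\in\mathcal R$ and $W\Omega z=z$.

Conversely, let $x\in\mathcal R$ and $u=v(x)$. Both points in (8) lie in $\Pi_t(u)$. Applying $\phi_t$ gives $|x-\Omega_tWx|\le\Lambda(u)e_t(u)\to0$, so $\Omega Wx=x$.

*Step 4: volume.* For open $O\subset\mathcal R_0$, we have $1_O\circ W\le\liminf_t1_O\circ W_t$ on $\mathcal R$. Fatou's lemma gives $\operatorname{vol}(W^{-1}O)\le\operatorname{vol}(O)$. The same argument for $\Omega$ and the open set $W^{-1}O$ gives the reverse inequality. So $W$ preserves the volume of open sets, and hence of all measurable sets.

⇒ 4). If $z\in S^\infty$, then $\Omega_tz\to\Omega z\in S$, so $z\in W_t(S)$ for large $t$. By dominated convergence, $\operatorname{vol}(S^\infty\setminus W_t(S))\to0$. Both sets have the volume of $S$, so the volume of their symmetric difference tends to zero. Applying $\psi_{-t}$ proves the claim. ∎

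### C. Proofs of Theorem 4 and Corollary 5

For points of $A$, the distances to $\partial A$ and to $A^c$ coincide.

⇒ 1). Write $Wx=(\eta,u)$. If $\eta'\notin\Sigma_u$, then $x'=\Omega(\eta',u)$ lies in the invariant set $A^c$. By (8) and (3),

$$|\phi_{-t}x-\phi_{-t}x'|\to|\eta-\eta'|.$$

Hence $\limsup_t d(\phi_{-t}x,A^c)\le\rho(x)$.

For the reverse inequality, suppose that $t_j\to\infty$, $x_j\notin A$ and $|x_j-\phi_{-t_j}x|\le r$. Write $x_j-\phi_{-t_j}x=(\Delta\xi_j,\Delta w_j)$. Then

$$z_j:=\psi_{t_j}x_j=W_{t_j}x+(\Delta\xi_j,\;e^{-\Gamma t_j}\Delta w_j).$$

Along a subsequence, $z_j\to(\eta',u)$ with $|\eta'-\eta|\le r$. Locally uniform convergence gives

$$\phi_{t_j}x_j=\Omega_{t_j}z_j\to\Omega(\eta',u).$$

Since $A^c$ is closed and invariant, $\eta'\notin\Sigma_u$. Therefore $r\ge\rho(x)$, and the limit in (9) follows.

The set $\Sigma_u$ is open and contains $\eta$, so $\rho(x)>0$. The map $\Omega$ commutes with translations by $2\pi\mathbb Z^n$, and $A$ is disjoint from its translates. Hence the points $\eta\pm\pi\mathbf e_1$, where $\mathbf e_1$ is the first unit vector, cannot both lie in $\Sigma_u$. This gives $\rho(x)\le\pi$.

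⇒ 2). Let $x'\notin A$ be within distance one of $\phi_{-t}x$. Both points lie in $\Pi_t(v(x))$, so Lemma 2 gives

$$d(x,A^c)\le|x-\phi_tx'|\le\Lambda(v(x))\,|\phi_{-t}x-x'|.$$

⇒ 3). By 2) and (7), for $x\in X\cap\mathcal R$ the infimum is at least $c\min\{1,N(v(x))\}^{C_0/\gamma}$. For small $\varepsilon$, the set in question therefore lies in

$$\{x\in X\mid N(v(x))\le C\varepsilon^{\gamma/C_0}\}.$$

The set $X$ projects injectively to $\mathcal C$, and $v(X)$ is bounded. Within a bounded set, the $r$-neighborhood of $U$ has volume $O(r)$. Now (A.3) gives the bound for small $\varepsilon$. Enlarging $C$ covers the remaining values. ∎

*Proof of Corollary 5.* Let $Y$ be the set of regular points of $\partial S_l$ outside $\mathcal R$. On the product of $\mathbb R$ with the regular part of $\partial S_l$, the map $(t,x)\mapsto\phi_{-t}x$ has Jacobian

$$e^{t\operatorname{tr}\Gamma}\,|f\cdot\nu|.\tag{A.6}$$

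It sends $[0,1]\times Y$ into the null set $\mathcal R^c$. By the area formula, $Y$ has zero flux, and 1) follows from (9).

Each trajectory in $A\cap\mathcal R$ enters $S_l$ in forward time and is unbounded in reversed time. If $S_l\cap A$ is bounded, the trajectory therefore meets $\partial S_l\cap A$. By (9), $\rho$ is constant along trajectories, and 2) follows. ∎

### D. Proof of Theorem 6

A prime denotes the components of the damped machines $2,\dots,m$, and $\gamma$ is their smallest damping ratio. Define $w'$, $v_t'$ and $v'$ as in Section II. The bounds (5) and (6) hold for these components, because they use only the equation for $w'$ and the boundedness of $g$. The free flow now satisfies

$$\|D\psi_r\|\le C(1+r),\qquad D\psi_r(0,\mathbf e_1)=(r\mathbf e_1,\mathbf e_1)\qquad(r\ge0).\tag{A.7}$$

*Step 1: almost everywhere, all lines slip.* Every line has a damped machine $i$ at one end. Put $\ell_k(y')=y_i-y_j$ if the other end is a machine $j$ with the same damping ratio, and $\ell_k(y')=y_i$ otherwise. In both cases $\ell_k$ vanishes on $U_k$, and $|\ell_k(e^{\Gamma's}u)|\ge e^{\gamma s}|\ell_k(u)|$ for $s\ge0$.

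Let $X\subset\mathcal C$ be compact. By (5) and the boundedness of $\dot y_1$, the volume-preserving map $W_t$ sends $X\cap\{\ell_k(v')=0\}$ into

$$\{|y_1|\le C(1+t),\ \ |w'|\le C,\ \ |\ell_k(w')|\le Ce^{-\gamma t}\}\subset\mathcal C.$$

The volume of this set tends to zero. Hence almost every $x$ has $\ell_k(v'(x))\ne0$ for all $k$. Fix such an $x\in A$. Constants may now depend on $x$.

*Step 2: the lower bound.* Let $z$ lie in the unit ball around $\phi_{-t}x$, and let $0\le r\le t$. By (6),

$$|w'(\phi_{t-r}z)-e^{\Gamma'r}v'(x)|\le2b+1.$$

Since $N(y)\ge\min_k|\ell_k(y')|/\sqrt2$, it follows that $1+N(y(\phi_{t-r}z))\ge ce^{\gamma r}$. By Lemma A.1, a step of length at most one starting at $\phi_{t-r}z$ has error at most $Ce^{-\alpha\gamma r}$.

Use steps starting at $r=t,t-1,\dots$, and propagate their errors by (A.7). For $0\le s\le t$ this gives

$$|\phi_{t-s}z-\psi_{t-s}z|\le\sum_{r>s}C(1+r-s)e^{-\alpha\gamma r}\le Ce^{-\alpha\gamma s}.\tag{A.8}$$

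Put $X_r=D\phi_{t-r}(z)$. When $s$ is a starting time or zero, the same telescoping gives

$$\|X_s\|\le C(1+t)+\sum_{r>s}C(1+r)e^{-\alpha\gamma r}\|X_r\|.$$

The coefficients in the sum have a total that is bounded independently of $t$. The discrete Gronwall inequality yields

$$\|D\phi_t(z)\|\le C(1+t)\qquad\text{whenever } |z-\phi_{-t}x|\le1.\tag{A.9}$$

Therefore $d(\phi_{-t}x,\partial A)\ge\min\{1,\ d(x,\partial A)/(C(1+t))\}$.

*Step 3: the upper bound.* For large $t$, take $z=\phi_{-t}x+(0,2\pi\mathbf e_1/t)$ and $s=t^{1/3}$. Apply (A.8) to both $z$ and $\phi_{-t}x$, and use (A.7). This gives

$$|\phi_{t-s}z-(2\pi\mathbf e_1,0)-\phi_{-s}x|\le\frac{2\pi(1+s)}t+Ce^{-\alpha\gamma s}\le Ct^{-2/3}.$$

Now apply $\phi_s$. By periodicity and by (A.9) at time $s$,

$$|\phi_tz-(2\pi\mathbf e_1,0)-x|\le Ct^{-1/3}.$$

For large $t$, the point $\phi_tz$ thus lies in $A+(2\pi\mathbf e_1,0)$, which is disjoint from $A$. Hence $z\notin A$, and $d(\phi_{-t}x,\partial A)\le2\pi/t$. ∎

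### E. Proof of Theorem 7

Changing variables by $\phi_{-t}$ in (10) gives

$$p_t(A)=(2\pi)^{-n}\int_A\mu(v_t(x))\,dx.\tag{A.10}$$

The set $A$ projects injectively to $\mathcal C$. For continuous compactly supported $\mu$, the first formula in (11) thus follows from (5). By (A.3), replacing $\mu$ by $\tilde\mu$ changes both (A.10) and the claimed limit by at most $\|\mu-\tilde\mu\|_{L^1}$. The general case follows by approximation. The second formula in (11) follows by changing variables with $W$.

Since $v$ is continuous and $v(x_s)=0$, a small ball around $x_s$ lies in $A$ and is mapped by $v$ close to the origin. Preimages of null sets under $v$ are null by (A.3). This proves positivity.

⇒ 1). Take $\mu$ uniform on the ball of radius $r+b$, and choose $t\ge0$ with $R=(r+b)e^{\gamma t}$. By (5), $|v_t|\le r+b$ on $S$. Restricting the integral in (A.10) to $S$ gives the bound.

⇒ 2). Take $\mu$ uniform on the unit ball. The map $(t,x)\mapsto\phi_{-t}x$ is a bijection from $\mathbb R\times\partial S_l$ onto $A\setminus\{x_s\}$, with Jacobian (A.6). Moreover, $v(\phi_{-t}x)=e^{\gamma t}v(x)$, and $v\ne0$ flux-almost everywhere. The claim follows from (11) and

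$$\int_{\mathbb R}1_{\{e^{\gamma t}|v|\le1\}}\,e^{m\gamma t}\,dt=\frac1{m\gamma|v|^m}.\qquad∎$$

### F. Proof of Theorem 8

Let $x=(\xi,w)\in Q_T$ and $t\ge0$. Since $\psi_{-t}x\in\Pi_t(w)$, Lemma 2 gives $|\phi_t\psi_{-t}x-x|\le E(N(w))$. Hence $\phi_t\psi_{-t}x\in\phi_{-T}(S)\subset A$, and so $\psi_{-t}x\in A$. This proves $\hat A_T\subset A$. In particular, $\limsup_tp_t(\hat A_T)\le p_\infty$.

The sets $Q_T$ and $\hat A_T$ are open. Changing variables by $\psi_{-t}$ in (10) gives

$$p_t(\hat A_T)=(2\pi)^{-n}\int1_{\hat A_T}(\psi_{-t}(\eta,u))\,\mu(u)\,d\eta\,du.$$

Let $z=(\eta,u)\in W(A\cap\mathcal R)$. By (8) and (9), $d(\psi_{-s}z,A^c)$ has a positive limit as $s\to\infty$, whereas $E(N(e^{\Gamma s}u))\to0$. For some $s$, the closed ball of radius $E(N(e^{\Gamma s}u))$ around $\psi_{-s}z$ is therefore a compact subset of $A$. It lies in $\phi_{-T}(S)$ for all large $T$. For these $T$ we have $\psi_{-s}z\in Q_T$, and hence $\psi_{-t}z\in\hat A_T$ for all $t\ge s$.

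Applying Fatou's lemma first in $t$ and then in $T$, we obtain

$$\liminf_{T\to\infty}\ \liminf_{t\to\infty}\ p_t(\hat A_T)\ge(2\pi)^{-n}\int_{W(A\cap\mathcal R)}\mu(u)\,d\eta\,du=p_\infty.\qquad∎$$
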